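# On the Fitness Plateau and the Runtime of the Simple Genetic Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Oliveto and Witt proved that the Simple Genetic Algorithm (SGA), with fitness-proportional selection, uniform crossover and mutation rate $1/n$, is inefficient on OneMax for population sizes $\mu\le n^{1/8-\varepsilon}$, and later for $\mu\le n^{1/4-\varepsilon}$. This paper determines where the algorithm stagnates. If $\mu/n\to\lambda\in[0,\infty]$, then after $O(n)$ generations the mean fitness stays close to $\rho(\lambda)n$ for exponentially many generations. The function $\rho$ is explicit, equals $1/2$ only at $\lambda=0$, and equals $2/3$ at $\lambda=\infty$. For $\mu=o(n)$ the runtime is $2^{(1\pm o(1))n}$, as for random search. For $\mu=\omega(n)$ it is at least $(3/2)^{(1-o(1))n}$, and this base is exact if also $\mu\le2^{\sqrt n}$. All results hold with high probability. The base for $\mu=\Theta(n)$ is left open.

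**Categories and Subject Descriptors:** F.2.0 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**Keywords:** Simple Genetic Algorithm, Crossover, Population Size, Runtime Analysis

## 1. INTRODUCTION

The first lower bounds for fitness-proportional selection concerned algorithms without crossover. Happ et al. [4] treated a single individual, Neumann, Oliveto and Witt [8] and Lehre [6] treated populations, and Doerr [3] obtained an exponential bound on OneMax for all population sizes.

Crossover was included by Oliveto and Witt [9]. Their main theorem assumes $\mu\le n^{1/8-\varepsilon}$. It states that for any constant $c>0$, with probability $1-2^{-\Omega(n^{\varepsilon/9})}$, all individuals of the first $2^{n^{\varepsilon/10}}$ generations have between $(1-c)n/2$ and $(1+c)n/2$ one-bits. They later proved inefficiency for $\mu\le n^{1/4-\varepsilon}$ [10], the largest published range known to us. These results do not tell for which $\mu$ the algorithm really stays near $n/2$, where it goes otherwise, or what its runtime is.

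> **Algorithm (SGA)**
> 1. Draw the $\mu\ge2$ members of $P_0$ independently and uniformly from $\{0,1\}^n$.
> 2. For $t=0,1,\dots$, create each of the $\mu$ members of $P_{t+1}$ independently:
>    - Choose two parents from $P_t$ with probabilities proportional to $f$.
>    - Copy each bit from one of the two parents, chosen by a fair coin.
>    - Flip each bit with probability $1/n$.
>
> **Figure 1: The Simple GA**

Figure 1 shows the algorithm, and $f(x)=\sum_ix_i$ is OneMax. The two parents may be drawn without replacement, as in [9], or with replacement. All our results cover both versions. If all candidates have fitness zero, selection is uniform. The runtime $T$ counts the individuals created up to the first optimum. We write *w.o.p.* for "with probability $1-e^{-\Omega(n)}$", and assume throughout that $n$ is large.

Put $\rho(0)=1/2$ and $\rho(\infty)=2/3$. For $0<\lambda<\infty$, let $\rho(\lambda)\in(1/2,2/3)$ be the unique solution in $[1/2,1]$ of
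$$\rho=\frac{\int_0^1p\,e^{2\lambda p/\rho}\,(p(1-p))^{2\lambda-1}\,dp}{\int_0^1e^{2\lambda p/\rho}\,(p(1-p))^{2\lambda-1}\,dp}.$$
We prove that the following statements hold w.o.p. for every constant $\varepsilon>0$.

- If $\mu=o(n)$, the band of [9] is kept for $e^{\Omega(n)}$ generations, and $2^{(1-\varepsilon)n}\le T\le2^{(1+\varepsilon)n}$ (Theorems 1 and 2).
- If $\mu/n\to\lambda\in[0,\infty]$, then after $O(n)$ generations the mean fitness stays within $\varepsilon n$ of $\rho(\lambda)n$ for $e^{\Omega(n)}$ generations. Unless $\mu$ is exponentially large, so does every individual (Theorem 3). Hence the conclusion of [9] holds for all $c>0$ *if and only if* $\mu=o(n)$.
- If $\mu=\omega(n)$, then $T\ge(3/2)^{(1-\varepsilon)n}$. If also $\mu\le2^{\sqrt n}$, then $T\le(3/2)^{(1+\varepsilon)n}$ (Theorem 4).

For small populations, we compare the SGA with an algorithm that evaluates only a random sample of the positions. The sampling is in the spirit of Maurey's empirical method [11]. Separating ancestry from bit values is familiar from family-graph arguments [12].

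For larger populations, we show that correlations between positions average out, which geneticists call quasi-linkage equilibrium [5]. Several ingredients here are classical. The density above is Wright's stationary distribution [13], and our moment equations are those of the killed ancestral selection graph [1]. The response of an idealized infinite population to proportional selection on OneMax goes back to [7]. Courau, Lambert and Schertzer [2] derived a related mean-field limit from a multi-locus diffusion with strong recombination. We instead need the discrete algorithm, exponentially long runs and exponentially rare individuals.

Section 2 treats small populations. Section 3 controls the diversity of populations of at least linear size, and Section 4 derives their plateau and runtime. The only outside tools are standard inequalities, mainly Hoeffding's inequality and the maximal inequality for nonnegative supermartingales. We write $\mathrm{KL}(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$.

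## 2. ANALYSIS OF SMALL POPULATIONS

We view mutation as setting a bit to 1 with probability $1/n$, setting it to 0 with probability $1/n$, and keeping it with probability $d:=1-2/n$.

Consider a phase of $N$ generations. Its *pedigree* $g$ lists the indices of the parents of every offspring. Its *seeds* $Z$ are the coins used by crossover and mutation. If the phase starts at initialization, the initial bits also count as seeds. Otherwise its first population is fixed. The pair $(g,Z)$ determines all individuals, and an event $\mathcal E$ has probability
$$\sum_gE_Z\big[W(g,Z)\,1_{\mathcal E}(g,Z)\big],$$
where $W$ is the product of the $2\mu N$ selection probabilities.

For fixed $g$, different positions are independent. Following a bit of the last generation along its line of descent shows that it equals 1 with probability within $d^N/2$ of $1/2$. The probability is exactly $1/2$ if the phase starts at initialization.

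### 2.1 Selection on a sample of positions

Let $I$ be a list of $k$ independent uniform positions. Define $W^I$ like $W$, but with the fitness $f^I(x)=1+\sum_{i\in I}x_i$.

**Lemma 1.** *If all individuals available for selection under $(g,Z)$ have fitness at least $\delta n$, then $W(g,Z)\le e^{2\mu N/(\delta k)}\,E_IW^I(g,Z)$.*

*Proof.* Consider one selection of an individual $x$ from a pool $R$, which is the population with or without the first parent. Since $f^I(x)-1$ is binomial with parameters $k$ and $f(x)/n$, we have $E_I[1/f^I(x)]\le n/(kf(x))$. Jensen's inequality gives
$$E_I\ln f^I(x)\ge\ln\frac{kf(x)}n,\qquad E_I\ln\sum_Rf^I\le\ln\Big(|R|+\frac kn\sum_Rf\Big)\le\ln\Big(\frac kn\sum_Rf\Big)+\frac1{\delta k}.$$
Summing over all selections yields $E_I\ln W^I\ge\ln W-2\mu N/(\delta k)$. Apply Jensen's inequality once more. □

**Theorem 1.** *Let $2\le\mu\le n/3$ and let $a\in(1/2,1)$ be constant. The probability that one of the first $S$ individuals has fitness outside $((1-a)n,an)$ is at most*
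$$S\cdot\exp\Big(-n\,\mathrm{KL}(a\|\tfrac12)+O\big(\sqrt{\mu n\ln(n/\mu)}\big)\Big).$$

*Proof.* Let $N=\lceil\frac n2\ln\frac n\mu\rceil$, $k=\lceil\sqrt{\mu N}\rceil$ and $\delta=1-a$, so that $d^N\le\mu/n$. Fix a string $x^*$ and an individual $y$, specified by its generation and index. Consider the phase of $N$ generations ending with that of $y$, or the whole run up to $y$ if this is shorter.

For fixed $I$ and $g$, the weight $W^I$ depends only on the seeds at positions in $I$. Independently of these seeds, $y$ agrees with $x^*$ outside $I$ with probability at most $((1+d^N)/2)^{n-k}\le2^{k-n}e^\mu$. Moreover, $\sum_gW^I(g,Z)=1$ for every $Z$.

By Lemma 1, the probability that $y=x^*$ while all earlier generations lie in the band is therefore at most
$$2^{-n}\exp\big(k+\mu+2\mu N/(\delta k)\big).$$
At most $2^{n+1}e^{-n\mathrm{KL}(a\|1/2)}$ strings lie outside the band. Sum over these strings and over the $S$ individuals. □

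### 2.2 Comparison with uniform selection

For the matching bound, consider a phase of $N=Ln$ generations from a fixed population, where $L$ is a positive integer constant. Let $\Pr^u$ be the law of the algorithm with uniform selection, and let $y$ be the first individual of generation $N$. Define a law $Q$ by drawing $g$ as under $\Pr^u$ and then conditioning the seeds on $y=1^n$. Let $v_t$ be the variance of $f/n$ within $P_t$.

**Lemma 2.** *Let $\mu\le n$, and let all individuals at the start of the phase have fitness at least $n/20$. With $Q$-probability at least $1/2$, all individuals of generations $t<N$ have fitness at least $n/40$, and $\sum_{t<N}v_t=O(L)$.*

*Proof.* Fix a position $i$, and let $X_{t,j}$ be this bit in individual $j$ of generation $t$. Under $\Pr^u(\cdot\mid g)$, denote the means by $\bar X_{t,j}$ and the covariances by $C_t(j,l)$. For $j\ne l$, the value $C_{t+1}(j,l)$ is $d^2$ times the average of $C_t$ over the four pairs of parents. Hence $C_t\ge0$.

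Let $\pi_t(l)$ be the probability, given $g$, that the line of descent of $y_i$ visits individual $l$ in generation $t$. With $z_i=\Pr^u(y_i=1\mid g)\ge1/3$, we have
$$E_Q[X_{t,j}\mid g]=\bar X_{t,j}+\frac{\mathrm{Cov}^u(X_{t,j},y_i\mid g)}{z_i}=\bar X_{t,j}+\frac{d^{N-t}}{z_i}\sum_l\pi_t(l)C_t(j,l).\tag{1}$$
The sum of $\bar X_{t,j}$ over all positions is a convex combination of $n/2$ and initial fitness values, so it is at least $n/20$. Positions are independent under $Q(\cdot\mid g)$. By Hoeffding's inequality, the claim on the fitness holds with probability $1-o(1)$.

Write $\mathrm{Var}_j$ for the empirical variance over $j=1,\dots,\mu$. Averaging over two uniform parents at least halves a variance, so $E\,\mathrm{Var}_j\bar X_{t,j}\le2^{-t}$. For $\omega_t=E\,\frac1\mu\sum_l\mathrm{Var}_jC_t(j,l)$ we claim
$$\omega_{t+1}\le\frac{\omega_t}2+\frac1\mu\Big(\big(1-\tfrac1\mu\big)^{t+1}+\frac{2\mu}n\Big).$$
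To see this, fix $l$ and its parents, and write the variance as $\frac1{2\mu^2}\sum_{j,j'}(C_{t+1}(j,l)-C_{t+1}(j',l))^2$. The entries with $j\ne l$ are independent averages over two uniform parents, so pairs avoiding $l$ contribute at most $\omega_t/2$ in expectation. For the other pairs, use
$$|C_{t+1}(j,l)-C_{t+1}(l,l)|\le{\Pr}^u(X_{t+1,j}\ne X_{t+1,l}\mid g).$$
Two lines of descent merge with probability $1/\mu$ per generation, and they undergo at most $2\mu/n$ flips in expectation before merging. This proves the claim. Since $\omega_0=0$, we get $\sum_{t<N}\omega_t=O(L)$.

For $t<N$, the vector $\pi_t$ has mean $(1/\mu,\dots,1/\mu)$. It is independent of $C_t$ because it depends only on later selections. By (1) and the convexity of the variance,
$$E_Qv_t\le1/n+2\cdot2^{-t}+18\,\bar\omega_t,$$
where $\bar\omega_t$ is the average of $\omega_t$ over the positions. Markov's inequality completes the proof. □

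**Theorem 2.** *Let $\mu=o(n)$. For every constant $\varepsilon>0$, w.o.p. $2^{(1-\varepsilon)n}\le T\le2^{(1+\varepsilon)n}$.*

*Proof.* The lower bound is Theorem 1 with $a$ close to 1.

For the upper bound, first start as in Lemma 2. Let $\mathcal E$ be the event of that lemma together with $y=1^n$. Then $\Pr^u(\mathcal E)\ge\frac12((1-e^{-2L})/2)^n$.

The likelihood ratio $R$ of the SGA with respect to $\Pr^u$ has one factor $r$ for each pair of parents. While all fitness values are at least $n/40$, this factor lies between two positive constants. Conditionally on the past, it satisfies $E^ur=1$ and $E^u(r-1)^2=O(v_t)$. For any constant $q\ge1$, Taylor's formula gives $E^ur^{-q}\le e^{O(v_t)}$. The corresponding supermartingale shows that $E^u[R^{-q}1_{\mathcal E}]\le e^{O(\mu L)}=e^{o(n)}$. By Hölder's inequality,
$${\Pr}^u(\mathcal E)\le\Pr(\mathcal E)^{q/(q+1)}e^{o(n)}.$$
For large $L$ and $q$, this yields $\Pr(\mathcal E)\ge2^{-(1+\varepsilon/3)n}$.

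Now take any population, with mean fitness $F$. The first parent has expected fitness $F'\ge F$. The second has expected fitness $F'$ with replacement, and at least $(\mu F-F')/(\mu-1)$ without. In both cases the next mean fitness is at least $dF+1$ in expectation. After $n$ generations its expectation is at least $0.43n$, so $F\ge n/4$ holds with probability at least $1/5$.

In that case each first parent has fitness at least $n/8$ with probability at least $1/2$. By Hoeffding's inequality, all offspring then have fitness at least $n/20$ with probability at least $3^{-\mu}=e^{-o(n)}$. Thus, from any population, the optimum appears within $O(n)$ generations with probability at least $2^{-(1+\varepsilon/2)n}$. Repeating such phases proves the theorem. □

## 3. ANALYSIS OF DIVERSITY

From now on $\mu\ge\lambda_0n$ for a constant $\lambda_0>0$. Phases have at most $Ln$ generations for a constant $L$. We use a parameter $\eta\in[n^{-1/10},\eta_0]$, where $\eta_0$ is a sufficiently small constant. In this section, hidden constants may depend on $\lambda_0$ and $L$, but not on $\eta$.

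### 3.1 Mixed populations

Write $\langle\cdot\rangle$ for the average over a population. Let $p=\langle x\rangle$ be the vector of frequencies, $m=\langle f\rangle/n$ the relative mean fitness, and $D_{ij}$ the covariance of positions $i\ne j$. For $a\in\mathbb R^n$ put
$$\ell_a(x)=\frac{a\cdot(x-p)}n,\qquad v(a)=\langle\ell_a^2\rangle.$$
For $a=(1,\dots,1)$ we simply write $\ell$ and $v$, and we set $u=\langle\ell^4\rangle$. Correlations between positions affect selection through
$$q_a(x)=\frac1{n^2}\sum_{i\ne j}a_i(x_i-p_i)(x_j-p_j)=\ell_a(x)\ell(x)-\frac1{n^2}\sum_ia_i(x_i-p_i)^2,\qquad\Lambda(a)=\langle q_a\rangle.$$

**Definition 1.** A population is *$\eta$-mixed* if $\psi:=v+u/\eta\le\eta^2$ and $|D_{ij}|\le6\eta$ for all $i\ne j$. It is *$\eta$-good* if also $m\ge2/5$.

The covariance matrix of an $\eta$-mixed population has operator norm at most $7\eta n$. Hence
$$v(a)\le7\eta\|a\|^2/n\quad\text{for all }a\in\mathbb R^n.\tag{2}$$

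**Lemma 3.** *Let $y$ be an offspring of an $\eta$-good population, and let $b=Ey-p$. For $a\in[-1,1]^n$ put $\sigma=\psi+v(a)+1/n$. Then*

1. $E[\ell(y)^2+\frac9{8\eta}\ell(y)^4]\le0.6\,\psi+O(1/n)$;
2. $E\,\ell_a(y)^2\le0.6\,v(a)+O(v+1/n)$;
3. $E\,q_a(y)=\Lambda(a)/2+O(\sqrt\eta\,\sigma)$;
4. $\|b\|_\infty=O(\eta)$, $\|b\|^2/n=O(\eta(v+1/n))$, *and*
$$\frac{a\cdot b}n=\frac{\Lambda(a)}m+\frac1{n^2}\sum_ia_i\Big(\frac{p_i(1-p_i)}m+1-2p_i\Big)+O(\sqrt\eta\,\sigma);$$
5. $|\mathrm{Cov}(y_i,y_j)|\le5\eta$ *for $i\ne j$.*

*Proof.* First consider selection with replacement. The parents are independent, with density $w=1+\ell/m\le5/2$ relative to the uniform distribution on the population. Let $z$ be their average and $p^w=\langle wx\rangle$. Every quadratic form $J$ in $x-p$ satisfies
$$EJ(z)=\tfrac12\langle wJ\rangle+\tfrac12J(p^w).\tag{3}$$
Given the parents, the bits $y_i$ are independent with means $dz_i+1/n$. So $\ell_a(y)-\ell_a(z)$ has conditional mean $O(1/n)$, second moment $O(1/n)$ and fourth moment $O(1/n^2)$.

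*Items 1 and 2.* Since $\ell_a(p^w)=\langle\ell\ell_a\rangle/m$, equation (3) gives
$$E\,\ell_a(y)^2=\frac{v(a)}2+\frac{\langle\ell\ell_a^2\rangle}{2m}+O\big(v\,v(a)+1/n\big).$$
Item 2 follows from $|\langle\ell\ell_a^2\rangle|\le\sqrt{v\,v(a)}$. For item 1, use $|\langle\ell^3\rangle|\le\sqrt{vu}\le\sqrt\eta\,\psi$. Expanding the fourth power gives $E\,\ell(z)^4\le\langle w\ell^4\rangle/8+O(v^2)\le5u/16+O(v^2)$. We pass from $z$ to $y$ with
$$(\alpha+\beta)^4\le\tfrac98\alpha^4+O(\beta^4).\tag{4}$$
Item 1 follows because $(9/8)^2\cdot5/16<1/2$ and $v^2/\eta\le\eta v$.

*Item 3.* The function $q_a$ is affine in each coordinate. Therefore $E\,q_a(y)-E\,q_a(z)$ is $O(1/n)\cdot E(|\ell_a(z)|+|\ell(z)|+1/n)=O(\sqrt\eta/n)$. Now apply (3), noting that $q_a(p^w)=O(\eta v)$ and
$$\langle wq_a\rangle-\Lambda(a)=O\big(\sqrt{u\,v(a)}+\sqrt v/n\big)=O(\sqrt\eta\,\sigma).$$

*Item 4.* We have $b_i=d(p^w_i-p_i)+(1-2p_i)/n$ and $\langle|w-1|\rangle\le5\eta/2$, which bounds $\|b\|_\infty$. For a unit vector $a'$, inequality (2) gives $a'\cdot(p^w-p)=n\langle\ell\ell_{a'}\rangle/m=O(\sqrt{\eta nv})$, which bounds $\|b\|$. The last formula follows from $\langle\ell\ell_a\rangle=\Lambda(a)+n^{-2}\sum_ia_ip_i(1-p_i)$.

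*Item 5.* Weighting by $w$ changes $D_{ij}$ by at most $3\eta$. Crossover and mutation then multiply the covariance by $d^2/2$, which leaves at most $4.5\eta$ in absolute value.

Without replacement, pairs of equal indices are removed, and the probability of every other pair is multiplied by $1+O(1/\mu)$. The expectation of a function $h$ of the parents thus changes by $O(1/\mu)$ times the sum of the averages of $|h|$ over all pairs and over equal pairs. The resulting errors are $O(\psi/\mu)$, $O(v(a)/\mu)$ and $O(\sigma/\mu)$ in items 1–3, $O(\sqrt\eta/\mu)$ in $a\cdot b/n$, and $O(1/\mu)$ in each $b_i$ and each covariance. The stated bounds absorb all of them. □

A subscript $t$ marks quantities formed from $P_t$. Let $\Psi_t$ be the average of $\ell_t^2+\frac9{8\eta}\ell_t^4$ over $P_{t+1}$.

**Lemma 4.** *If $P_t$ is $\eta$-good, then with probability $1-e^{-\Omega(\eta^6\mu)}$ we have $\psi_{t+1}\le1.1\,\Psi_t$ and $P_{t+1}$ is $0.99\eta$-mixed, hence also $\eta$-mixed. With the same probability, $P_0$ is $\eta$-good and all its frequencies are within $\eta$ of $1/2$.*

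*Proof.* The variable $\Psi_t$ is an average of $\mu$ independent values in $[0,2/\eta]$. By Lemma 3 and Hoeffding's inequality, with the stated probability $\Psi_t\le0.8\eta^2$ and all new covariances have absolute value at most $5.5\eta$.

Recentering shifts $\ell_t$ by $m_{t+1}-m_t$, whose square is at most $\Psi_t$. By (4), $\psi_{t+1}\le\Psi_t+O(\Psi_t^2/\eta)\le1.1\Psi_t\le0.88\eta^2$. This suffices because $0.88/0.99<0.99^2$. The same argument, centered at $(1/2,\dots,1/2)$, applies to $P_0$. □

### 3.2 Drift of the frequencies

Write $p_{t+1}-p_t=b_t+\zeta_t$, so that $\zeta_t$ is the sampling noise. Let $E_t$ denote expectation given the run up to $P_t$.

**Lemma 5.** *Let the functions $h_t:\{0,1\}^n\to[-1,1]$ be determined by the run up to $P_t$. Let $X_t$ be determined by the run up to $P_{t+1}$, with $|X_t|\le\|\zeta_t\|^2/n$. With probability at least $1-4e^{-\eta^2\mu}$, for all $t\le Ln$,*
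$$\Big|\sum_{r<t}\big(\langle h_r\rangle_{r+1}-E_rh_r(y)\big)\Big|\le\eta+\eta\sum_{r<t}E_rh_r(y)^2,\qquad\sum_{r<t}(X_r-E_rX_r)=O(\eta).$$

*Proof.* We have $Ee^{\pm\eta h}\le\exp(\pm\eta Eh+\eta^2Eh^2)$, and the offspring are conditionally independent. Apply the maximal inequality at level $e^{\eta^2\mu}$ to the two resulting supermartingales. This proves the first bound.

Hoeffding's inequality gives $E_re^{\mu\zeta_{r,i}^2}\le3$ for each $i$. By convexity, $E_re^{\mu|X_r|}\le3$. Hence $E_re^{\pm\eta\mu X_r}\le\exp(\pm\eta\mu E_rX_r+O(\eta^2))$. The same argument bounds the second sum by $\eta+O(\eta Ln/\mu)$. □

The next lemma shows that, on average over the positions, the frequencies move according to the operator
$$\mathcal L_s\varphi(p)=\frac n{2\mu}\,p(1-p)\varphi''(p)+\big(sp(1-p)+1-2p\big)\varphi'(p)$$
with selection strength $s=1/m_t$.

**Lemma 6.** *Start a phase at time 0 from any $\eta$-good population, and let $\tau$ be the first time with $m_\tau<2/5$. Let $\varphi_1,\dots,\varphi_n$ have their first three derivatives bounded by 1 in absolute value on $[0,1]$. Put $\Phi_t=\frac1n\sum_i\varphi_i(p_{t,i})$. With probability $1-e^{-\Omega(\eta^6\mu)}$, for all $t\le\min(\tau,Ln)$ the population $P_t$ is $\eta$-mixed and*
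$$\Phi_t-\Phi_0=\frac1{n^2}\sum_{r<t}\sum_i\mathcal L_{1/m_r}\varphi_i(p_{r,i})+O(\sqrt\eta).$$

*Proof.* Assume the conclusion of Lemma 4 in every step, and that of Lemma 5 for the finitely many choices below. Sums run over $r<t$. Write $\varphi'(p)=(\varphi_i'(p_i))_i$ and put
$$a_r=\frac{2\,\varphi'(p_r)}{5\max(m_r,2/5)}\in[-1,1]^n,\qquad\delta_r=\frac{\|p_{r+1}-p_r\|^2}n.$$
Then $\|a_{r+1}-a_r\|^2=O(n\delta_r)$.

*Step 1: fitness variance.* Apply Lemma 5 to $h_r=\frac\eta2(\ell_r^2+\frac9{8\eta}\ell_r^4)$, which satisfies $h_r^2\le h_r$. With Lemmas 3(1) and 4, this gives $\sum\psi_{r+1}\le0.7\sum\psi_r+O(1)$. Hence $\sum\psi_r=O(1)$.

*Step 2: step sizes.* Lemma 3(4) now gives $\sum\|b_r\|^2/n=O(\eta)$. The variables $\|\zeta_r\|^2/n$ and $(\frac1n\sum_i\zeta_{r,i})^2$ have conditional means at most $1/\mu$ and $E_r\ell_r(y)^2/\mu$, respectively. By Lemma 5,
$$\sum\|\zeta_r\|^2/n=O(1),\qquad\sum\delta_r=O(1),\qquad\sum(m_{r+1}-m_r)^2=O(\eta).$$

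*Step 3: variance in direction $a_r$.* By (2), $v_{r+1}(a_{r+1}-a_r)=O(\eta\delta_r)$. Consequently
$$v_{r+1}(a_{r+1})\le1.1\,\langle\ell_{r,a_r}^2\rangle_{r+1}+O(\eta\delta_r).$$
As in Step 1, Lemmas 3(2) and 5 yield $\sum v_r(a_r)=O(1)$. So the quantities $\sigma_r=\psi_r+v_r(a_r)+1/n$ have sum $O(1)$.

*Step 4: correlations.* Let $q_r$ be the function $q_{a_r}$ formed from $P_r$. Then
$$\Lambda_{r+1}(a_{r+1})=\langle q_r\rangle_{r+1}-q_r(p_{r+1})+\Lambda_{r+1}(a_{r+1}-a_r).$$
The last two terms satisfy
$$|q_r(p_{r+1})|\le\sqrt{\delta_r}\,|m_{r+1}-m_r|+\frac{\delta_r}n,\qquad\Lambda_{r+1}(a_{r+1}-a_r)=O\Big(\sqrt{\eta\,v_{r+1}\delta_r}+\frac{\sqrt{\delta_r}}n\Big).$$
By the Cauchy–Schwarz inequality, both have sum $O(\sqrt\eta)$. For the first term, use Lemma 3(3) and apply Lemma 5 to $q_r/2$, noting that $q_r^2\le2\ell_r^2+2/n^2$. We obtain
$$\sum\Lambda_{r+1}(a_{r+1})=\tfrac12\sum\Lambda_r(a_r)+O(\sqrt\eta).$$
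The boundary terms have absolute value at most $6\eta$. Hence $\sum\Lambda_r(a_r)=O(\sqrt\eta)$.

*Step 5: expansion.* By Taylor's formula, $\Phi_{r+1}-\Phi_r$ equals
$$\frac{\varphi'(p_r)\cdot b_r}n+\frac{\varphi'(p_r)\cdot\zeta_r}n+\frac1{2n}\sum_i\varphi_i''(p_{r,i})\zeta_{r,i}^2+O\Big(\frac{\|b_r\|^2+\|b_r\|\|\zeta_r\|+\|\zeta_r\|_3^3}n\Big).$$
Since $\varphi'(p_r)=\frac52m_ra_r$, Lemma 3(4) and Step 4 turn the sum of the first terms into the first-order part of $\mathcal L$, with error $O(\sqrt\eta)$. The second terms have sum $O(\eta)$ by Lemma 5 and Step 3.

For the third terms, use Lemma 5 and $E_r\zeta_{r,i}^2=(p_{r,i}(1-p_{r,i})+O(\eta))/\mu$. They give the second-order part of $\mathcal L$, with error $O(\eta)$. The remainders have sum $O(\sqrt\eta)$ by Step 2, Lemma 5 and $E_r|\zeta_{r,i}|^3=O(\mu^{-3/2})$. □

## 4. ANALYSIS OF LARGE POPULATIONS

In the lemmas of this section, $\mu/n\to\lambda\in(0,\infty]$.

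### 4.1 Drift of the mean fitness

In this subsection we replace $n/\mu$ by $1/\lambda$ in $\mathcal L_s$. This adds $o(1)$ to the error in Lemma 6.

Let $s\ge0$. For $\lambda<\infty$, let $\nu_s$ be the distribution on $[0,1]$ with density proportional to $e^{2\lambda sp}(p(1-p))^{2\lambda-1}$. For $\lambda=\infty$, let it be the point mass at the root of $sp(1-p)+1-2p$ in $[1/2,1)$. In both cases $\int\mathcal L_s\varphi\,d\nu_s=0$ for every polynomial $\varphi$; in the first case this is integration by parts. Let $M(s)$ be the mean of $\nu_s$.

**Lemma 7.** *The map $m\mapsto M(1/m)$ is a decreasing contraction of $[2/5,1]$ with factor $25/32$. Its fixed point $\rho(\lambda)$ lies in $(1/2,2/3)$ for $\lambda<\infty$ and equals $2/3$ for $\lambda=\infty$.*

*Proof.* We have $M(0)=1/2$, and we show that $0<M'\le1/8$. For $\lambda=\infty$, this follows from $M'=M(1-M)/(2+s(2M-1))$.

For $\lambda<\infty$, we have $M'=2\lambda\,\mathrm{Var}(p)$ under $\nu_s$. Stationarity for $\varphi=(p-M)^2/2$ gives
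$$\frac{E[p(1-p)]}{2\lambda}=2\,\mathrm{Var}(p)-s\,\mathrm{Cov}\big(p,p(1-p)\big).$$
Put $z=p-1/2$. Then $E[z\mid|z|]=|z|\tanh(2\lambda s|z|)$ is nondecreasing in $|z|$, while $p(1-p)$ is decreasing in $|z|$. So the covariance is nonpositive, and $M'\le E[p(1-p)]/2\le1/8$.

This gives the factor $\frac18(\frac52)^2$ and $\rho>1/2$. Stationarity for $\varphi=p$ gives $2M-1\le sM(1-M)$, where for $s>0$ equality holds exactly when $\lambda=\infty$. At the fixed point this reads $2\rho-1\le1-\rho$. □

**Lemma 8.** *For every $\varepsilon\in(0,1/10)$ there is a constant $L$ such that, for every sufficiently small constant $\eta$ and every $t^*\ge1$, the following event $\mathcal G$ has probability at least $1-t^*e^{-\Omega(\mu)}$. All initial frequencies are within $\eta$ of $1/2$, and for all $t\le t^*$:*

1. *$P_t$ is $\eta$-good and $1/2-\varepsilon\le m_t\le2/3+\varepsilon$;*
2. *$\|p_t-p_r\|^2=O(t-r+\sqrt\eta\,n)$ whenever $0\le t-r\le n$;*
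3. *if $t\ge Ln$, then $|m_t-\rho(\lambda)|\le\varepsilon$, and for $\lambda=\infty$ also $\sum_i(p_{t,i}-2/3)^2\le\varepsilon n$.*

*Proof.* The constants $K$ and $L$ will depend only on $\varepsilon$. Assume the conclusion of Lemma 4 for $P_0$. For every $t_0\le t^*$ at which the population is $\eta$-good, assume the conclusion of Lemma 6 for the phase starting at $t_0$. We use the test functions $(p-p_{t_0,i})^2/2$ and $K^{-3}(1-p)^k$ for $k\le K$. A union bound gives the stated probability. The first test function yields item 2 once item 1 is known.

Put $Y_k(t)=\frac1n\sum_i(1-p_{t,i})^k$. The other test functions give, within each phase and up to $\tau$,
$$Y_k(t)-Y_k(t_1)=\frac1n\sum_{t_1\le r<t}\big(A_{1/m_r}Y(r)\big)_k\pm\gamma\qquad(1\le k\le K).\tag{5}$$
Here $\gamma$ can be made arbitrarily small by the choice of $\eta$, and
$$(A_sY)_k=\Big(k+\frac{k(k-1)}{2\lambda}\Big)(Y_{k-1}-Y_k)+sk(Y_{k+1}-Y_k)-kY_k.$$

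*Item 1.* For $m=1-Y_1$, the summand in (5) lies between $1-2m_r$ and $2-3m_r$. Suppose that $t$ is the first time with $m_t<1/2-\varepsilon$. Then $t\le\tau$. Let $r<t$ be the last time with $m_r\ge1/2-\varepsilon/2$. If $t-r\le n$, then $m_t\ge m_r-1/n-\gamma$. Otherwise $m_t\ge m_{t-n}+\varepsilon-\gamma$. Both are impossible for small $\gamma$, so in particular $\tau>t^*$. The upper bound follows in the same way.

*Item 3.* Suppose that $1/m_r\le s\le5/2$ from time $t_1$ to the end of a phase. Let $Y^s_k=\int(1-p)^kd\nu_s$, so that $A_sY^s=0$. Let $\tilde Y_k(t)$ be the value that (5) gives for $Y_k(t)$ without its error term, and set $\tilde Y_k=Y_k$ for $k\in\{0,K+1\}$.

Since $Y_{k+1}\le Y_k$, we have $A_{1/m_r}Y\ge A_sY$. So $z=Y^s-\tilde Y$ satisfies
$$z_k(t+1)\le z_k(t)+\tfrac1n\big((A_sz(t))_k+\gamma'\big)\qquad(1\le k\le K),$$
where $\gamma'=O(K^2\gamma)$. The right-hand side is monotone in $z$. Moreover, $A_s$ maps the constant sequence 1 to $(-k)_k$, and it maps $((4/3)^k)_k$ to a nonpositive sequence. Induction on $t$ gives
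$$z_k(t)\le(1-1/n)^{t-t_1}+(3/4)^{K+1-k}+\gamma',$$
the cases $t=t_1$, $k=0$ and $k=K+1$ being trivial.

Given $\varepsilon'>0$, choose $K$ and $L'$ large and then $\gamma$ small. We obtain $Y_k(t)\ge Y_k^s-\varepsilon'$ for $k=1,2$ and $t\ge t_1+L'n$. Symmetrically, $1/m_r\ge s$ implies $Y_k(t)\le Y_k^s+\varepsilon'$.

By Lemma 7, a bound $|m_r-\rho|\le R$ therefore improves to $\frac{25}{32}R+\varepsilon'$ after $L'n$ generations. After $j$ rounds it is at most $(25/32)^j+5\varepsilon'$. For $\lambda=\infty$ we have $Y_2^s=(1-M(s))^2$, so one more round makes
$$\frac1n\sum_i(p_{t,i}-2/3)^2=Y_2-\tfrac23Y_1+\tfrac19$$
arbitrarily small. Take $\varepsilon'$ small, $j$ large and $L=(j+1)L'$, and apply this to the phase ending at $t$. □

### 4.2 Best and worst fitness values

Lemma 8 does not yet exclude exceptional individuals. To control them, we trace an individual backwards and discard each ancestor once its share in that individual is small.

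Fix constants $\beta>-1$ with $\beta\ne0$ and $\delta,\kappa>0$. Put $\Gamma=|\beta|/\min(1,1+\beta)$. Condition on the run up to a time $t_0$, and let $c=p_{t_0}$ and $\bar c=m_{t_0}$. Let $\mathcal R_t$ be the event that every $P_r$ with $t_0\le r<t$ is $\eta$-good and satisfies $\|p_r-c\|_1\le\delta n/(2\Gamma)$.

**Lemma 9.** *If $\eta$ is a sufficiently small constant, then every individual $y$ with a fixed index in a generation $t\ge t_0+\kappa n$ satisfies*
$$E\big[(1+\beta)^{f(y)}1_{\mathcal R_t}\big]\le e^{\delta n}(1+\beta\bar c)^n.$$
*Without conditioning, and with $t_0=0$, $c=(1/2,\dots,1/2)$ and $\bar c=1/2$, this holds for all $t\ge0$.*

*Proof.* For $z\in[0,1]^n$ let $G(z)=\sum_i\ln\frac{1+\beta z_i}{1+\beta c_i}$. This function is concave, its partial derivatives are bounded by $\Gamma$ in absolute value, and $e^G$ is affine in each coordinate. Put $A=e^{(\Gamma+1)/\kappa}$ and $B=36Ae^\Gamma$. Choose $\alpha>0$ with $\alpha\le\lambda_0/(2B)$ and $\alpha\ln(2B)\le\min(1,\delta/4)$.

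A *sample* $S$ consists of $r\ge0$ distinct indices $j_1,\dots,j_r$ with shares $\theta_l\ge1/(\alpha n)$ of total $|\theta|\le1$. Thus $r\le\alpha n|\theta|$. With $x_{t,j}$ the $j$-th member of $P_t$, define
$$z_t(S)=c+\sum_l\theta_l(x_{t,j_l}-c),\qquad H_t=\sup_S\;B^re^{-\delta n|\theta|}\,E\big[e^{G(z_t(S))}1_{\mathcal R_t}\big].$$
We claim that $H_{t+1}\le\max(1,H_t/A)$. The empty sample contributes at most 1. Consider a nonempty sample in generation $t+1$, and a run up to $P_t$ satisfying $\mathcal R_{t+1}$.

First average over crossover and mutation. Since $e^G$ is affine in each coordinate, this replaces every individual by its two parents, each with half its share. Mutation costs a factor of at most $e^\Gamma$. Every choice of a parent has conditional probability at most $3/\mu$. At the cost of a factor $3^{2r}$, we may therefore take the $2r$ parent indices to be independent and uniform.

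Call a parent *light* if its share $\xi$ is below $1/(\alpha n)$; note that $\xi\ge1/(2\alpha n)$. We remove the light parents one at a time. If $x$ is such a parent and $z$ is the combination without it, concavity gives
$$G(z+\xi(x-c))\le G(z)+\xi\,\nabla G(z)\cdot(p_t-c)+\xi\,\nabla G(z)\cdot(x-p_t).$$
The middle term is at most $\delta\xi n/2$. Over the uniform choice of $x$, the last term has mean zero and absolute value at most $\Gamma/\alpha$. By (2), its variance is at most $7\eta\Gamma^2/\alpha^2$. For small $\eta$, its exponential thus has mean at most 2. Removing $x$ costs at most $2e^{\delta\xi n/2}\le e^{\delta\xi n}/B$.

Among the remaining $h$ parents, merge equal indices by adding their shares. This gives a sample in generation $t$, of some size $r'$, chosen independently of the run. Each index repeats an earlier one with probability at most $2r/\mu\le1/B$. Hence $EB^{-r'}\le(2/B)^h$. Altogether,
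$$E\big[e^{G(z_{t+1}(S))}1_{\mathcal R_{t+1}}\big]\le e^\Gamma(6/B)^{2r}e^{\delta n|\theta|}H_t.$$
Since $e^\Gamma(36/B)^r\le1/A$, the claim follows.

We have $H_{t_0}\le B^{\alpha n}e^{\Gamma n}\le e^{(\Gamma+1)n}$, so $H_t\le1$ for $t\ge t_0+\kappa n$. In the unconditioned case $Ee^{G(z_0(S))}=1$, so already $H_0\le1$. Finally, take the sample consisting of $y$ with share 1, and use $\prod_i(1+\beta c_i)\le(1+\beta\bar c)^n$. □

We apply the lemma with $t_0=t-\lceil\kappa n\rceil$, or in its unconditioned form if this number is negative. For small $\kappa$ and $\eta$, items 1 and 2 of Lemma 8 show that $\mathcal G$ implies $\mathcal R_t$. Suppose that $\mathcal G$ guarantees $\bar c\le m^*$ for a constant $m^*$. For a constant $a\in(m^*,1)$, Markov's inequality with $1+\beta=\frac{a(1-m^*)}{m^*(1-a)}$ gives
$$\Pr\big(f(y)\ge an\text{ and }\mathcal G\big)\le\exp\big(-n\,\mathrm{KL}(a\|m^*)+\delta n\big).\tag{6}$$
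The same bound holds for the event $f(y)\le an$ if $\mathcal G$ guarantees $\bar c\ge m^*>a>0$. We can now prove the main result.

**Theorem 3.** *Let $\mu/n\to\lambda\in[0,\infty]$ and let $\varepsilon>0$ be constant. There are constants $c,L>0$ such that w.o.p. the SGA on OneMax behaves as follows.*

1. *In every generation $t$ with $Ln\le t\le e^{cn}$, the mean fitness is within $\varepsilon n$ of $\rho(\lambda)n$.*
2. *If $\mu\le e^{cn}$, the same holds for every individual of these generations, and all earlier individuals have between $(1/2-\varepsilon)n$ and $(2/3+\varepsilon)n$ one-bits.*

*Proof.* We may assume $\varepsilon<1/10$. For $\lambda=0$, use Theorem 1. For $\lambda>0$, apply Lemma 8 with $\varepsilon/2$ and $t^*=e^{cn}$, and increase its $L$ by 1. For small $c$, this proves item 1.

Since $\mathrm{KL}(a\|b)\ge2(a-b)^2$, inequality (6) with $\delta=\varepsilon^2/4$ bounds the probability that $\mathcal G$ holds and a given individual violates item 2 by $2e^{-\varepsilon^2n/4}$. A union bound over at most $2e^{2cn}$ individuals completes the proof. □

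If $\mu$ is not $o(n)$, then $\mu/n\to\lambda>0$ along a subsequence. There the mean fitness comes close to $\rho(\lambda)n>n/2$ within $O(n)$ generations. So $\mu=o(n)$ is exactly the range in which the conclusion of [9] holds for all $c>0$.

### 4.3 Runtime for superlinear populations

**Theorem 4.** *Let $\mu=\omega(n)$ and let $\varepsilon>0$ be constant. W.o.p. $T\ge(3/2)^{(1-\varepsilon)n}$. If also $\mu\le2^{\sqrt n}$, then w.o.p. $T\le(3/2)^{(1+\varepsilon)n}$.*

*Proof.* Apply Lemma 8 with $t^*=2^n$ and a small accuracy $\varepsilon_1$. The event $\mathcal G$ fails with probability $e^{-\omega(n)}$. Use (6) with $m^*=2/3+\varepsilon_1$. Since $\mathrm{KL}(a\|m^*)\to\ln(3/2)$ as $a\to1$ and $\varepsilon_1\to0$, a union bound proves the lower bound.

For the upper bound, split the generations after $Ln$ into phases of length $2n$. Call a population *typical* if it is $\eta$-good and $\sum_i(p_i-2/3)^2\le\varepsilon_1n$. We show that, from any typical population, a phase produces the optimum or an atypical population with probability at least
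$$(2/3)^n\exp\big(-O(\varepsilon_1^{1/4})\,n\big).\tag{7}$$
On $\mathcal G$, no atypical population occurs between generations $Ln$ and $2^n$. Since $\mu=e^{o(n)}$, repeating phases then proves the theorem. Below, we stop as soon as a population is atypical.

*Few frequencies are tiny.* Put $\eta_1=n^{-1/10}$ and $z=n^{-1/100}$. By repeated use of Lemma 4, with probability $1-o(1)$ the population is $\eta_1$-good after $O(\log n)$ generations. Apply Lemma 6 to the next $n$ generations, with parameter $\eta_1$ and test function $z^3\sqrt{p+z}$. After division by $z^3$, its error is $o(1)$. Moreover,
$$\mathcal L_s\sqrt{p+z}\ge\tfrac14(p+z)^{-1/2}-1,$$
while $\sqrt{p+z}$ can change by at most 1. Hence, with probability $1-o(1)$, one of these populations is typical, is $\eta_1$-good, and satisfies
$$\sum_i(p_i+z)^{-1/2}\le9n.$$
Condition on the run up to the first such population.

Only $O(\sqrt z\,n)=o(n/\log n)$ positions have $p_i\le z$, and $\sum_{p_i>z}\ln^2(1/p_i)=O(n)$. At most $\sqrt{\varepsilon_1}\,n$ positions have $|p_i-2/3|>\varepsilon_1^{1/4}$. By the Cauchy–Schwarz inequality,
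$$\sum_{p_i>z}\ln(1/p_i)\le n\ln(3/2)+O(\varepsilon_1^{1/4})\,n.\tag{8}$$

*Assembling the optimum.* Let $k\in[n^{1/4},2n^{1/4}]$ be a power of two. Take the first $k$ individuals of the next generation as the leaves of a complete binary tree of matings, with fixed indices, over the following $\log_2k$ generations.

Require that mutation sets position 1 to one at every node of the tree. This has probability at least $n^{-2k}$ and makes all fitness values in the tree positive. Whatever the other seeds are, the prescribed selections then occur with probability at least $(\mu n)^{-2k}$. Both factors are $e^{-o(n)}$.

By Lemma 3(4) and Hoeffding's inequality, with probability $1-o(1)$ the frequency of every position $i\ge2$ among the leaves is $p_i\pm O(\eta_1)$. Given the leaves, the seeds of the fixed tree put ones at these positions of the root independently, with probabilities at least $\max(1/n,\,p_i-O(\eta_1))$. Since $\eta_1=o(z)$, inequality (8) shows that the product of these probabilities is at least of the form (7). □

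## 5. CONCLUSIONS

The behavior of the SGA on OneMax changes at population sizes of order $n$. Below this order, the algorithm stays near fitness $n/2$, and its runtime has the same exponential rate as random search. For $\mu\sim\lambda n$, it climbs in $O(n)$ generations to the plateau $\rho(\lambda)n$ and remains there for exponentially long. Above this order, the plateau is $2n/3$, and for $\mu\le2^{\sqrt n}$ the base of the runtime is $3/2$. A superlinear population thus gives an exponential speed-up, although the runtime remains exponential.

For $\mu\sim\lambda n$, Theorem 3 gives an exponential lower bound but not the exact base. Finding it would require the probabilities of rare movements of the whole population, which in this range are on the same exponential scale as the creation of the optimum.
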